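# Thresholding Bandits with Few Switches: An Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fixed-budget thresholding bandit problem with $K$ arms, rewards in $[0,1]$ and unknown variances, when the learner may return to an arm only a few times. With unrestricted switching, the best worst-case error exponent has order $1/H_\sigma$, where $H_\sigma$ is the variance-aware complexity. We determine, up to universal constants, the worst-case factor lost in this exponent as the budget tends to infinity.

With at most $P$ visits per arm and $m$ revisits in total, the factor is $\log^{(P-1)}K+K/(m+1)$, where the iterated logarithm is truncated below at 1. With $1,2,3,4,5,\dots$ passes in a fixed order, it is $K,\ K^{1/3},\ \log K,\ (\log K)^{1/3},\ \log\log K,\dots$. Thus a constant factor requires $\log^*K\pm O(1)$ visits per arm, or $2\log^*K\pm O(1)$ ordered passes. We also determine both laws when $H_\sigma$ is known within a given factor. The upper bounds hold for every threshold. The lower bounds use Bernoulli arms and threshold $1/2$.

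## 1 Introduction

In the thresholding bandit problem a learner is given a set $A=\{1,\dots,K\}$ of arms, a threshold $\tau$ and a budget of $T$ pulls. A pull of arm $i$ returns an independent reward with unknown mean $r_i$ and unknown variance $\sigma_i^2$. The learner then recommends a set $\hat S_\tau$, which should equal $S_\tau=\{i: r_i\ge\tau\}$. Its expected loss is

$$\mathbb E[\mathcal L(T)]=\mathbb P(\hat S_\tau\ne S_\tau).$$

Write $\Delta_i=|r_i-\tau|$. The difficulty of an instance is measured by

$$H_\sigma=\sum_{i\in A}\Big(\frac{\sigma_i^2}{\Delta_i^2}+\frac1{\Delta_i}\Big).$$

The AugUCB algorithm of [Mukherjee et al., 2017] was designed to exploit variances without being told the complexity. It also replaces the block sampling of round-based methods by a new choice of arm at every step. This paper shows that not knowing the complexity forces a learner to switch arms, and determines how often.

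A learner who knows $H_\sigma$ knows what confidence it can afford. It can test the arms one after another and never return. A learner who does not know $H_\sigma$ cannot tell how much to spend on an arm before seeing the others. We ask how many returns are needed to make up for this.

## 2 Motivation

In common uses of thresholding bandits, changing arms costs more than repeating a measurement.

1. *Channel allocation:* A receiver must retune whenever it moves to another channel. A scanner that sweeps the band meets the channels in a fixed order.
2. *Product testing:* Each variant needs its own set-up. Once that is in place, results arrive one at a time and the test can be stopped at any moment.
3. *Anomaly detection:* An inspector can take many readings during one stop, but can stop at each site only a few times.

## 3 Contribution

A *visit* is a maximal run of consecutive pulls of one arm. Its length may depend on the rewards seen during it. A *revisit* is a visit to an arm that was visited before. We consider two constraints, each imposed on every run.

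- A **$(P,m)$-algorithm** visits each arm at most $P$ times and makes at most $m$ revisits in total. It therefore switches arms at most $K-1+m$ times.
- A **$P$-pass algorithm** goes through the arms in the order $1,\dots,K$ at most $P$ times, and may skip arms.

Suppose the learner knows $H_\sigma$ within a factor $D\in[2,\infty]$, where $D=\infty$ means no knowledge. Put $\lg x=\max\{1,\log_2x\}$ and $\kappa=\min\{K,\lg D\}$. We prove matching bounds on the factor lost in the error exponent, with the lower bounds at $\tau=1/2$. Up to universal constants, the factor is as follows.

| $P$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $P$ visits per arm | $\kappa$ | $\lg\kappa$ | $\lg\lg\kappa$ | $\lg^{(3)}\kappa$ | $\lg^{(4)}\kappa$ |
| $P$ ordered passes | $\kappa$ | $\kappa^{1/3}$ | $\lg\kappa$ | $(\lg\kappa)^{1/3}$ | $\lg\lg\kappa$ |

Allowing only $m$ revisits adds $\min\{\kappa,K/(m+1)\}$ to the first row.

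In particular, an exponent of order $1/H_\sigma$ is attainable with fewer than $2K$ switches, however large $T$ is, and without knowing any gap or variance.

## 4 Related Works and Previous Results

Earlier work falls into three groups.

1. *Fixed-budget thresholding.* APT [Locatelli et al., 2016] attains an exponent of order $1/\sum_i\Delta_i^{-2}$ without knowing the gaps, and [Ouhamma et al., 2021] improve the constant. Among variance-aware methods, UCBEV, adapted from [Gabillon et al., 2011], needs the complexity as input. AugUCB avoids this input, with a logarithmic loss in its stated exponent. [Zhong et al., 2017] attain order $1/H_\sigma$ without parameters and prove a matching minimax bound. All these algorithms may switch at every step. CSAR [Chen et al., 2014] returns to the surviving arms in each of $K$ rounds, and its bound loses a factor $\log K$.

2. *Limited adaptivity.* Batched and collaborative exploration are studied in [Agarwal et al., 2017], [Tao et al., 2019], [Karpov and Zhang, 2020] and [Tuynman and Degenne, 2025]. A batch fixes its sample sizes in advance, whereas a visit does not. The $\log^*K$ rounds of Agarwal et al. remove a union bound over arms when the gap is known. Our $\log^*K$ comes from the unknown complexity.

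3. *Switching and streaming.* Switching has been studied for regret [Cesa-Bianchi et al., 2013; Simchi-Levi and Xu, 2019] and for selection at a prescribed confidence [Hong and Nelson, 2005]. Streaming best-arm identification [Assadi and Wang, 2020; 2024] also prescribes the confidence. With a fixed budget, finding the affordable confidence is the main difficulty.

We borrow several tools. Our variance-adjusted score is a signed form of the index of Zhong et al. Dividing a budget among geometric levels is standard in online search [El-Yaniv et al., 2001]. Comparing exponents by a worst-case ratio follows [Komiyama et al., 2022] and [Degenne, 2023], and the former also derive lower bounds from reward distributions that change during the run. To our knowledge, the trade-offs of Section 3 are new.

## 5 Notation Used and Assumptions

We assume that $K\ge2$, that rewards and $\tau$ lie in $[0,1]$, and that every $\Delta_i>0$. Hence $H_\sigma\ge K$. Algorithms know $T$ and may randomize.

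The class $\mathcal C(h,D)$ consists of the instances with $h\le H_\sigma\le Dh$. The learner knows $h$ and $D$. The class $\mathcal C(K,\infty)$ contains every instance.

We write $\lg^{(p)}$ for the $p$-fold iterate of $\lg$, with $\lg^{(0)}x=x$, and $\lg^*x=\min\{p:\lg^{(p)}x=1\}$. The letter $C$ denotes universal constants.

The *score* of arm $i$ is $\theta_i=f(r_i-\tau,\sigma_i)$, where

$$f(x,s)=\tfrac14\operatorname{sign}(x)\big(\sqrt{s^2+|x|}-s\big).$$

A *block* is a sequence of $n\ge2$ fresh rewards from one arm. Its estimate is $\hat\theta=f(\hat r-\tau,\hat\sigma)$, where $\hat r$ and $\hat\sigma^2$ are its sample mean and unbiased sample variance. Its *evidence* is $n\hat\theta^2$. We let $Z_i$ be the largest evidence among the completed blocks of arm $i$, initially 0.

## 6 Anchored Sweeps

A *sweep* tests each arm until its evidence reaches a common level. It halves that level whenever it has spent a set share of the budget. If the initial level is too high by a factor $G$, about $\log G$ shares suffice.

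The next stage therefore faces a much smaller uncertainty, provided it can find a safe initial level. It finds one by first remeasuring a few *anchors*, which are well-sampled arms that still have little evidence.

The algorithm has $Q$ stages and a parameter $R\ge2^{17}$. For stage $p$, write $j=Q-p$ and set

$$\ell_p=\lg^{(p-1)}\kappa,\qquad M_p=64\cdot4^j\ell_p,\qquad \beta_p=2^{j+5}M_p.$$

Let $k_p=\beta_p^2$ for $p<Q$, and $k_Q=\beta_Q$.

One variant adds a *closing stage* $Q+1$. It uses $\ell_{Q+1}=\ell_Q^{1/3}$, the formulas for $M$ and $\beta$ with $j=0$, and $k_{Q+1}=\beta_{Q+1}$.

For every stage, put

$$N_p=\lceil T/k_p\rceil,\qquad q_p=\big\lfloor3\beta_p/\sqrt{k_pR}\big\rfloor,\qquad d_p=2^{q_p}\beta_p,$$

except that $d_p=1$ in the last stage. At the end of stage $p$, an arm is *heavy* if its block in that stage has $N_p$ pulls. Otherwise it is *light*.

**Algorithm 1: Anchored Sweeps**

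*Sweep from level $z$ in stage $p$.* Take the given arms in increasing order. For each, draw a new block until its evidence is at least $z$ or its length is $N_p$. After the block, halve $z$ if the sweep has made at least $T/\beta_p$ pulls since its start or its last halving. Abort after $\lfloor M_p\rfloor$ halvings.

*Stage 1.* If $\kappa=K$, pull each arm $N_1$ times. Otherwise sweep all arms from level $T/(16Rh)$.

*Stages $p=2,\dots,Q$.*

1. All arms participate, unless screening is used (see below).
2. The anchors are the $s_p=\lceil2\sqrt{k_p/R}\rceil$ heavy participants with the smallest $Z_i$, or all heavy participants if there are fewer. Draw a block of $N_p$ pulls from each anchor.
3. Using these new blocks, set
$$z=\min\Big\{\frac{4T}{R}\max_{\text{anchors}}\hat\theta_i^2,\ \ d_{p-1}\min_{\text{light participants}}Z_i\Big\}.$$
Omit the first term if every heavy participant is an anchor. Omit the second if no participant is light.
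4. Sweep the remaining participants from level $z$.

*Closing stage.* Proceed in the same way, but use $s_{Q+1}=\lceil2\sqrt{k_Q/R}\rceil$ and compute $z$ from the anchors' stage-$Q$ blocks. The new anchor blocks and the sweep can then share one ordered pass.

*Output.* Classify each arm by the sign of $\hat\theta$ in its block of largest evidence.

*Screening* limits the number of revisits. In stage 1, every arm's visit begins with an extra block of $\lceil T/(4K)\rceil$ pulls, even if the sweep has aborted. This block counts towards $Z_i$ but not towards being heavy. In stage $p\ge2$, only the $\lfloor m/2^{j+1}\rfloor$ arms with the smallest $Z_i$ participate.

We use three settings.

- **(a)** For $P$ passes, take $Q=\min\{\lceil P/2\rceil,1+\lg^*\kappa\}$. Add the closing stage if $P$ is even. Let $R$ be $2^{17}$ times the value of $\ell$ in the last stage.
- **(b)** For the $(P,m)$ constraint with $K/(m+1)\ge\kappa$, take $Q=1$ and $R=2^{17}\kappa$.
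- **(c)** For any other $(P,m)$ constraint, use screening and take
$$Q=\min\{P,\ 1+\lg^*\kappa,\ 2+\lfloor\log_4(m+1)\rfloor\},\qquad R=2^{17}\max\Big\{\ell_Q,\frac K{m+1}\Big\}.$$

In each setting, the last stage has $k=\beta\le R/64$ and hence $q=0$. If $T<2\beta_1^2+8K$, the algorithm answers arbitrarily without sampling.

## 7 Main Results

### 7.1 Problem Complexity

Let $H=\sum_i\theta_i^{-2}$. Since $|\theta_i|^{-1}=4(\sqrt{\sigma_i^2+\Delta_i}+\sigma_i)/\Delta_i$, we have

$$16H_\sigma\le H\le64H_\sigma,\qquad |\theta_i|\le\tfrac14.$$

For integers $P\ge1$ and $m\ge0$, define the *price* of each constraint by

$$
\Phi=\begin{cases}
\lg^{(P-1)}\kappa+\min\{\kappa,\ K/(m+1)\}&\text{for }(P,m)\text{-algorithms},\\[2pt]
\lg^{((P-1)/2)}\kappa&\text{for }P\text{ passes, }P\text{ odd},\\[2pt]
\big(\lg^{(P/2-1)}\kappa\big)^{1/3}&\text{for }P\text{ passes, }P\text{ even}.
\end{cases}
$$

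The *overhead* of an algorithm on a class is the infimum of those $\rho$ for which every instance in the class satisfies

$$\liminf_{T\to\infty}-\frac1T\log\mathbb E[\mathcal L(T)]\ge\frac1{\rho H_\sigma}.$$

### 7.2 Theorem 1

**Theorem 7.1.** *Under either constraint, Algorithm 1 respects the constraint and the budget. For every $T\ge1$ and every instance in $\mathcal C(h,D)$,*

$$\mathbb E[\mathcal L(T)]\le\exp\Big(-\frac{T}{C\,\Phi H_\sigma}+C\kappa^3\log(KT)\Big).$$

*Proof.* **Step 1: budget and constraints.** We drop the stage index when it is clear. Call the part of a sweep that uses one level a *phase*. Since $N\le2T/k\le2T/\beta$, a phase costs at most $3T/\beta$. A sweep therefore costs at most $3MT/\beta$.

The anchors cost at most $2sT/k\le2MT/\beta$, because $s\le\beta$ when $k=\beta^2$ and $s\le M$ when $k=\beta$. The uniform version of stage 1 also costs at most $2MT/\beta$, because then $K\le M_1$.

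A stage thus costs at most $\frac5{32}2^{-j}T$. All stages together cost at most $15T/32$, and screening costs at most $3T/8$.

Each stage visits an arm at most once. With screening, the number of revisits is at most $\sum_{j\ge0}m/2^{j+1}\le m$. In setting (a), stage 1 and the closing stage take one pass each, and every other stage takes two. So the constraints hold.

Next, $R\le C\Phi$. This is immediate except when $Q=2+\lfloor\log_4(m+1)\rfloor$ in setting (c). In that case, if $m+1\le\sqrt K$, then $\ell_Q\le\lg K\le2K/(m+1)$. Otherwise $Q-1\ge\frac14\log_2K$, so $\ell_Q\le C$.

Finally, $Q\le1+\lg^*\kappa$ gives $\beta_1^2\le C\kappa^3$.

**Step 2: a favourable event.** Fix $n\ge2$ and $x>0$. Bernstein's inequality and Theorem 10 of [Maurer and Pontil, 2009] state, respectively, that each of

$$|\hat r-r|\le\sigma\sqrt{\frac{2x}n}+\frac{2x}{3n},\qquad |\hat\sigma-\sigma|\le\sqrt{\frac{2x}{n-1}}$$

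fails with probability at most $2e^{-x}$.

The function $4f$ is 1-Lipschitz in its second argument. The function $g=4f(\cdot,\sigma)$ is odd, increasing, and concave on $[0,\infty)$. Hence $|g(u)-g(u')|\le2g(|u-u'|/2)$. Also $g(w)\le t$ whenever $0\le w\le t^2+2\sigma t$. Taking $t=\sqrt{x/n}$ gives

$$\mathbb P\big(\sqrt n\,|\hat\theta-\theta|>\sqrt x\big)\le4e^{-x}.$$

Generate in advance an independent reward sequence for each arm and each stage, and one more per arm for screening. There are $W\le K(Q+2)$ sequences. Put $a=\log(4TW)$. For each sequence let

$$y=\max_{2\le n\le T}\big(\sqrt n\,|\hat\theta_n-\theta|-\sqrt a\big)_+,$$

where $\hat\theta_n$ uses its first $n$ entries. Then $\mathbb P(y^2>t)\le e^{-t}/W$, so $\mathbb Ee^{y^2/2}\le1+1/W$.

Define the target level, which the learner does not know, by

$$\lambda=\frac T{RH}.$$

By independence and Markov's inequality, the event $\xi=\{\sum y^2\le\lambda/5\}$ fails with probability at most $e^{1-\lambda/10}$.

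If $\lambda<\beta_1^2a$, the bound of the theorem exceeds 1 for a suitable $C$. So assume $\lambda\ge\beta_1^2a$, which implies $T\ge2\beta_1^2+8K$. It remains to show that the output is correct on $\xi$.

On $\xi$, every block satisfies $\sqrt n|\hat\theta-\theta|\le2\sqrt{\lambda/5}<\sqrt\lambda$. Therefore

$$n\hat\theta^2\ge\lambda\ \Rightarrow\ \operatorname{sign}\hat\theta=\operatorname{sign}\theta,\qquad\quad n\hat\theta^2<\lambda\ \Rightarrow\ n\theta^2<4\lambda.\tag{1}$$

Call arm $i$ *settled* if $Z_i\ge\lambda$. A settled arm stays settled and is classified correctly.

**Step 3: many arms cannot all look hard.** Consider blocks of a common length $n$ from $s$ distinct arms. On $\xi$,

$$ns^2\ge4T/R\ \text{ and }\ ns\ge16aH\quad\Longrightarrow\quad\max_i\hat\theta_i^2\ge\frac s{4H}.\tag{2}$$

To see this, restrict all vectors to these arms. Cauchy–Schwarz gives $\|\theta\|_2\ge s/\sqrt H$, while

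$$\|\hat\theta-\theta\|_2\le\sqrt{sa/n}+\sqrt{\lambda/(5n)}\le s/(2\sqrt H).$$

Thus $\|\hat\theta\|_2^2\ge s^2/(4H)$, which proves (2). The argument is deterministic on $\xi$, so the arms may be chosen using the data.

**Step 4: a sweep that starts at level at least $\lambda$ never goes below $\lambda/d$.** At level $z$, a block of arm $i$ has stopped by the time $n\ge2$ and $\sqrt n|\theta_i|\ge\sqrt z+\sqrt a+y_i$. Its length is therefore at most

$$\min\Big\{N,\ \frac{4(z+a)+3y_i^2}{\theta_i^2}\Big\}\le\frac{4(z+a)}{\theta_i^2}+\frac{\sqrt{3N}\,y_i}{|\theta_i|}.\tag{3}$$

By Cauchy–Schwarz, the last terms in (3) sum over the whole sweep to at most

$$\sqrt{3N\lambda H/5}\le\frac{3T}{2\sqrt{kR}}.$$

Let $v=T/(16\beta H)$, and note that $a\le v$. In a phase with $z\le v$, the first terms in (3) sum to at most $T/(2\beta)$. If that phase ends in a halving, the last terms must contribute at least $T/(2\beta)$. So at most $q$ halvings occur from levels at most $v$. The level therefore stays at least

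$$2^{-q}\min\{\lambda,v/2\}=\lambda\,2^{-q}\min\{1,R/(32\beta)\}\ge\lambda/d.$$

**Step 5: the invariant.** We prove by induction that

$$\text{after stage }p,\text{ every light arm has }Z_i\ge\lambda/d_p.\tag{4}$$

If stage 1 is uniform, it leaves no light arms. In any other stage, a light arm is either a non-participant or an arm given to the sweep.

*Non-participants.* Apply (2) to the screening blocks of the $s=\lfloor m/2^{j+1}\rfloor+1$ arms with the smallest $Z_i$. In setting (c) we have $s\ge(m+1)/2^{j+1}$ and $4^j\le m+1$. Hence

$$ns\ge2^{14-j}\lambda H\ge16aH,\qquad ns^2\ge2^{13}T/R.$$

One of these $s$ arms therefore has $Z_i\ge ns/(4H)\ge\lambda/2^j\ge\lambda/d_p$. Every non-participant has at least this much evidence.

*The initial level.* If all arms given to the sweep are already settled, (4) holds. Otherwise we claim that the initial level lies in $[\lambda,G_p\lambda]$, where

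$$G_1=4D,\qquad G_p=\max\{k_{p-1},d_{p-1}\}\quad(p\ge2).$$

For $p=1$, this follows from $16h\le H\le64Dh$.

For $p\ge2$, consider the two terms that define $z$. The anchor term, when present, is at least $\lambda$ by (2). The first condition of (2) holds by the choice of $s_p$, and the second holds because $n\ge T/\beta_1^2\ge16aH$. The light term is at least $\lambda$ by induction.

For the upper bound, take an unsettled arm given to the sweep. If it is light, the light term is less than $d_{p-1}\lambda$. If it is heavy, then all anchors were unsettled when they were chosen. By (1), each anchor has $|\theta_i|<2\sqrt{\lambda k_{p-1}/T}$. The block used for its estimate has length at least $T/k_{p-1}$, so $|\hat\theta_i|\le3\sqrt{\lambda k_{p-1}/T}$. The anchor term is then at most $36k_{p-1}\lambda/R\le k_{p-1}\lambda$. This proves the claim.

*The sweep does not abort.* By Step 4, there are at most $\log_2(G_pd_p)$ halvings. So it suffices to check that $1+\log_2(G_pd_p)\le M_p$. We have $q_p=0$ for $p<Q$, and $q_Q\le\ell_Q$.

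- For $p=1$, the left side is at most $14+3j+3\kappa$.
- For $2\le p\le Q$, we have $G_p=\beta_{p-1}^2$ and $\log_2\beta_{p-1}\le14+3j+\ell_p$. The left side is at most $43+9j+4\ell_p$.
- For the closing stage, $R=2^{17}\ell_{Q+1}$ and $\beta_Q=2^{11}\ell_{Q+1}^3$ give $q_Q\le\ell_{Q+1}$. The left side is at most $12+4\ell_{Q+1}$.

Each bound is at most $M_p=64\cdot4^j\ell_p$. Hence the sweep reaches all its arms, and each of them becomes heavy or attains evidence at least $\lambda/d_p$. This proves (4).

**Step 6: the last stage.** Here $d=1$, so the light arms are settled by (4). Every heavy arm has $N\theta_i^2\ge64T/(RH)=64\lambda$, so it is settled by (1). The output is therefore correct on $\xi$. Since $\lambda\ge T/(C\Phi H_\sigma)$, the theorem follows. □

### 7.3 Theorem 2

**Theorem 7.2.** *Let $\tau=1/2$, $h\ge4K$ and $D\in[2,\infty]$, and fix either constraint. There is a finite family $\mathcal F\subset\mathcal C(h,D)$ of Bernoulli instances with the following property. For every $T$ and every algorithm obeying the constraint, some instance in $\mathcal F$ satisfies*

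$$\mathbb E[\mathcal L(T)]\ge|\mathcal F|^{-2}\exp\Big(-\frac{C\,T}{\Phi H_\sigma}\Big).$$

*Proof.* **Step 1: reduction to a game.** Identify an instance with its *offsets* $\mu_i=r_i-\frac12$, and put $H_1(\mu)=\sum_i\mu_i^{-2}$. If all $|\mu_i|\le\frac14$, then $H_1/4\le H_\sigma\le H_1/2$. Set

$$\gamma=\frac1{2\sqrt h},\qquad\bar\gamma=\sqrt K\gamma\le\tfrac14.$$

All offsets below have absolute value at most $\bar\gamma$. Such an instance lies in $\mathcal C(h,D)$ provided that

$$\gamma^2H_1(\mu)\le D/2.\tag{5}$$

Run the algorithm against an adversary. At time $t$ the adversary sees the chosen arm $I_t$, picks $x_t\in[0,\frac14]$, and returns a Bernoulli$(\frac12+x_t)$ reward. Define the cost of explaining the run by $\mu$ as

$$c(\mu)=\sum_t(x_t-\mu_{I_t})^2.$$

Suppose that on every run there are two members of a finite family $\mathcal F$, with different sign patterns, that both satisfy

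$$c(\mu)H_1(\mu)\le\alpha T.\tag{6}$$

Let $\mathbb Q$ be the law of the run. Let $E_\mu$ be the event that $\mu$ satisfies (6) and the output is wrong for $\mu$. These events cover all runs, so $\mathbb Q(E_\mu)\ge1/|\mathcal F|$ for some $\mu$.

Put $\Lambda=d\mathbb Q/d\mathbb P_\mu$. Its factor at time $t$ has conditional $\mathbb Q$-mean

$$1+\frac{(x_t-\mu_{I_t})^2}{1/4-\mu_{I_t}^2}\le e^{6(x_t-\mu_{I_t})^2}.$$

Thus $\mathbb E_{\mathbb Q}[\Lambda e^{-6c(\mu)}]\le1$. By Cauchy–Schwarz,

$$|\mathcal F|^{-2}\le\mathbb Q(E_\mu)^2\le\mathbb P_\mu(E_\mu)\,\mathbb E_{\mathbb Q}[\Lambda\mathbf 1_{E_\mu}]\le\mathbb P_\mu(E_\mu)\,e^{3\alpha T/H_\sigma}.$$

It therefore suffices to obtain (5) and (6) with $\alpha\le C/\Phi$. When $\Phi$ is a sum, we may treat its two terms separately.

Each adversary below keeps a current offset for every arm and uses it as $x_t$. Its two explanations are the final offset vector, and that vector with the sign of one arm $i^*$ reversed. Only finitely many vectors can arise, independently of $T$ and of the algorithm. They form $\mathcal F$. If the algorithm stops before a construction is complete, we complete it with empty visits or passes.

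The simplest adversary gives every arm offset $\bar\gamma$ and lets $i^*$ be the least-pulled arm. This yields $\alpha=4$. So we may assume that the term under consideration exceeds any fixed constant.

**Step 2: a round.** A *round* has three parameters: a set $V$ of arms, a group size $g$ dividing $|V|$, and a scale $w$. As the arms of $V$ begin their first visits of the round, collect them into successive groups of $g$. An arm that joins group $u=1,2,\dots$ immediately receives offset $w2^{-u}$.

The *period* of a group starts when the previous period ends, or at the start of the round. It ends when the visit that filled the group ends. Call a group *cheap* if its period contains at most $Tg/|V|$ pulls.

The round stops at the first cheap group. Such a group exists, because the $|V|/g$ periods are disjoint. Arms that the round has not reached keep their offsets.

**Step 3: at most $m$ revisits.** Start all offsets at $\bar\gamma$. Let

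$$g=2(m+1),\qquad J=\min\{\lfloor K/g\rfloor,\lfloor\kappa/4\rfloor\}\ge1.$$

Play one round on $gJ$ arms with scale $\sqrt g\,\gamma$, and make no later changes. If the cheap group is group $u$, then

$$\gamma^2H_1\le1+\tfrac43\,4^u\le2\cdot4^u\le D/2.$$

The first visits to this group contain at most $T/J$ pulls. So at least $m+1$ of its arms have first visits of length at most $T/(J(m+1))$. One of them is never revisited, and we take it as $i^*$.

The two explanations have costs $0$ and at most $8\gamma^24^{-u}T/J$. Hence (6) holds with

$$\alpha=16/J\le C/\min\{\kappa,K/(m+1)\}.$$

**Step 4: at most $P$ visits per arm.** We use the following fact for $b\ge1$:

$$\lg x\ge16b\ \text{ and }\ b'\le2^{8b}\quad\Longrightarrow\quad x\ge16b'.\tag{7}$$

Let $\rho\ge4$ be the largest power of two with $16\rho\le\lg^{(P-1)}\kappa$. Put

$$b_{P+1}=1,\qquad b_P=\rho,\qquad b_p=2^{8b_{p+1}}\quad(p<P).$$

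By (7), $16b_1\le\kappa$.

Start all offsets at $\bar\gamma$, and set $V_1=\{1,\dots,b_1\}$ and $\gamma_0=\gamma$. For $p=1,\dots,P$, play a round on $V_p$ with group size $b_{p+1}$ and scale $\gamma_{p-1}/\sqrt{b_p}$. Let $V_{p+1}$ be its cheap group, and let $\gamma_p$ be the offset that this group received.

Take $i^*$ to be the single arm of $V_{P+1}$. It has been visited in each of the $P$ rounds, so it is never pulled again.

After round $p$, the current offsets satisfy $H_1\le2b_{p+1}/\gamma_p^2$. This is clear for $p=0$. For the induction step, the previous value is at most $2b_p/\gamma_{p-1}^2\le1/(2\gamma_p^2)$, and the round adds at most $\frac43b_{p+1}/\gamma_p^2$. In particular, the final value is at most $2/\gamma_P^2$.

Also $\gamma_{p-1}^2/\gamma_p^2\le b_p4^{b_p}\le8^{b_p}$. Multiplying these bounds gives

$$\gamma_p^2/\gamma_P^2\le64^{b_{p+1}}\qquad(0\le p<P).$$

The case $p=0$, together with $16b_1\le\lg D$, proves (5).

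In either explanation, a pull has nonzero cost only if, for some $p$, it is a pull of an arm of $V_{p+1}$ during that group's period in round $p$. Indeed, at its next visit such an arm either receives a new offset before being pulled, or already has its final one. There are at most $Tb_{p+1}/b_p$ such pulls, and each costs at most $4\gamma_p^2$. Therefore

$$c(\mu)H_1(\mu)\le8T\Big(\frac1\rho+\sum_{p<P}b_{p+1}4^{-b_{p+1}}\Big)\le8T\Big(\frac1\rho+\sum_{p<P}\frac1{b_{p+1}}\Big)\le\frac{24T}\rho.$$

This is (6) with $\alpha\le C/\lg^{(P-1)}\kappa$.

**Step 5: $P$ ordered passes.** For a power of two $\rho\ge4$, now define

$$b_{P+1}=1,\qquad b_P=\rho,\qquad b_{p-1}=\rho\,b_p^2\,4^{\,b_{p+1}+P-p}\quad(2\le p\le P).\tag{8}$$

Thus $b_{P-1}=4\rho^3$. We claim that $b_{p-2}\le2^{8b_p}$ for $3\le p\le P$. By (8),

$$\log_2b_{p-2}=\log_2\rho+2\log_2b_{p-1}+2b_p+2(P-p+1).$$

For $p=P$, this equals $7\log_2\rho+2\rho+6\le7\rho$. For $p<P$, downward induction gives $\log_2b_{p-1}\le8b_{p+1}\le b_p$, so it is at most $7b_p$. This proves the claim.

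Let $p_0=\lceil P/2\rceil$. Choose the largest $\rho$ with $16b_{2p_0-1}\le\lg^{(p_0-1)}\kappa$. Since $b_{2p_0-1}$ equals $\rho$ for odd $P$ and $4\rho^3$ for even $P$, we have $\rho\ge\Phi/32$. The claim and (7) give $16b_1\le\kappa$.

Initially give arm $i\le b_1$ offset $\gamma2^{-i}$, and give the other arms offset $\bar\gamma$. Put $V_1=\{1,\dots,b_1\}$.

In pass $p$, divide $V_p$ into consecutive groups of $b_{p+1}$ arms. Let

$$V_{p+1}=\{e_p+1,\dots,e_p+b_{p+1}\}$$

be the first group that receives at most $Tb_{p+1}/b_p$ pulls in this pass. As soon as the algorithm moves beyond this group, *release* the later arms of $V_p$ by giving them the permanent offset

$$w_1=\bar\gamma,\qquad w_p=\gamma2^{-e_p}\sqrt{b_p2^{P-p}}\quad(p\ge2).$$

By (8), $w_p\le\bar\gamma$. Let $i^*$ be the single arm of $V_{P+1}$, and put $x_*=\gamma2^{-i^*}$. Note that $e_p<i^*\le e_p+b_{p+1}$ for every $p$.

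We bound $H_1$ in three parts.

- Arms $1,\dots,i^*$ contribute at most $\frac43x_*^{-2}$.
- The arms outside $V_1$ and those released in pass 1 contribute at most $\gamma^{-2}\le\frac14x_*^{-2}$.
- The arms released in pass $p\ge2$ contribute at most $\frac142^{-(P-p)}x_*^{-2}$.

So $H_1\le3x_*^{-2}$. This also gives (5), because $i^*\le b_1\le\frac1{16}\lg D$.

We now bound the cost. By (8), the ratios $b_{p+1}/b_p$ at least double when $p$ increases by one. Hence the arms released in pass $p\ge2$ were pulled at most $2Tb_p/b_{p-1}$ times before their release. Each such pull costs at most $w_p^2$, so together they cost at most

$$\frac{2Tb_p^2}{b_{p-1}}\,2^{P-p}\,4^{b_{p+1}}x_*^2=\frac{2Tx_*^2}{\rho\,2^{P-p}}.$$

Arms released in pass 1 had no earlier pulls. The final offset vector therefore has cost at most $4Tx_*^2/\rho$.

Arm $i^*$ is pulled at most $2T/\rho$ times, so reversing its sign adds at most $8Tx_*^2/\rho$. Thus (6) holds with $\alpha=36/\rho\le C/\Phi$. □

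### 7.4 Corollaries

**Corollary 7.3.** *Let $\tau=1/2$. On $\mathcal C(h,D)$ with $h\ge4K$, the optimal overhead under either constraint is $\Theta(\Phi)$, with universal constants. The same holds on the class of all instances, with $\kappa=K$. In particular:*

1. *If $H_\sigma$ is known within a factor 2, one ordered pass gives constant overhead.*
2. *With no knowledge of $H_\sigma$, overhead $O(1/\varepsilon)$ is attainable for $0<\varepsilon\le1$ with fewer than $(1+\varepsilon)K$ switches and at most $1+\lg^*K$ visits per arm. Constant overhead requires $\Omega(K)$ revisits and $\lg^*K-O(1)$ visits per arm in the worst case.*
3. *With no knowledge of $H_\sigma$, constant overhead is attainable with $2\lg^*K+1$ ordered passes, and requires $2\lg^*K-O(1)$.*

*Proof.* For the upper bound, let $T\to\infty$ in Theorem 7.1. For the lower bound, the family in Theorem 7.2 is finite and does not depend on $T$. So one of its instances satisfies the lower bound for infinitely many $T$. The class of all instances contains $\mathcal C(4K,\infty)$. The three consequences follow from the definition of $\Phi$, with $m=\lfloor\varepsilon K\rfloor$ in the second. □

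When $D=\infty$, the hard instances can have gaps that are exponentially small in $K$. For a moderate budget such gaps are irrelevant, and the learner can do better without any prior knowledge.

**Corollary 7.4.** *For every threshold and every $P\ge1$, there is an algorithm that uses only $K,T,\tau,P$, visits each arm at most $P$ times, and on every instance satisfies*

$$\mathbb E[\mathcal L(T)]\le\exp\Big(-\frac{T}{C\,H_\sigma\,\lg^{(P-1)}\min\{K,\lg T\}}+C\log^4(KT)\Big).$$

*Proof.* Apply Theorem 7.1 with $h=K$, $D=\max\{2,T\}$ and $m=K$. An instance outside $\mathcal C(h,D)$ has $H_\sigma>T$, and then the bound is trivial. □

## 8 Conclusion and Future work

With unrestricted switching, not knowing the complexity of a thresholding problem costs only a constant factor in the error exponent. Keeping that factor constant requires a linear number of revisits and about $\log^*K$ visits to some arm, and these amounts suffice. A fixed order doubles the leading term in the number of passes.

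Our constants are large and unoptimized, and we report no experiments. The algorithm needs the budget $T$, and the lower bounds match it at the level of the exponent. Natural next questions are the sharp constants, the trade-off at a fixed error probability, and the corresponding laws for best-arm identification.

## References

[Agarwal et al., 2017] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In *COLT*, 2017.

[Assadi and Wang, 2020] S. Assadi and C. Wang. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In *STOC*, 2020.

[Assadi and Wang, 2024] S. Assadi and C. Wang. The best arm evades: Near-optimal multi-pass streaming lower bounds for pure exploration in multi-armed bandits. In *COLT*, 2024.

[Cesa-Bianchi et al., 2013] N. Cesa-Bianchi, O. Dekel, and O. Shamir. Online learning with switching costs and other adaptive adversaries. In *NIPS*, 2013.

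[Chen et al., 2014] S. Chen, T. Lin, I. King, M. R. Lyu, and W. Chen. Combinatorial pure exploration of multi-armed bandits. In *NIPS*, 2014.

[Degenne, 2023] R. Degenne. On the existence of a complexity in fixed budget bandit identification. In *COLT*, 2023.

[El-Yaniv et al., 2001] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30, 2001.

[Gabillon et al., 2011] V. Gabillon, M. Ghavamzadeh, A. Lazaric, and S. Bubeck. Multi-bandit best arm identification. In *NIPS*, 2011.

[Hong and Nelson, 2005] L. J. Hong and B. L. Nelson. The tradeoff between sampling and switching: New sequential procedures for indifference-zone selection. *IIE Transactions*, 37, 2005.

[Karpov and Zhang, 2020] N. Karpov and Q. Zhang. Batched coarse ranking in multi-armed bandits. In *NeurIPS*, 2020.

[Komiyama et al., 2022] J. Komiyama, T. Tsuchiya, and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. In *NeurIPS*, 2022.

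[Locatelli et al., 2016] A. Locatelli, M. Gutzeit, and A. Carpentier. An optimal algorithm for the thresholding bandit problem. In *ICML*, 2016.

[Maurer and Pontil, 2009] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. In *COLT*, 2009.

[Mukherjee et al., 2017] S. Mukherjee, N. K. Purushothama, N. Sudarsanam, and B. Ravindran. Thresholding bandits with augmented UCB. In *IJCAI*, 2017.

[Ouhamma et al., 2021] R. Ouhamma, R. Degenne, P. Gaillard, and V. Perchet. Online sign identification: Minimization of the number of errors in thresholding bandits. In *NeurIPS*, 2021.

[Simchi-Levi and Xu, 2019] D. Simchi-Levi and Y. Xu. Phase transitions and cyclic phenomena in bandits with switching constraints. In *NeurIPS*, 2019.

[Tao et al., 2019] C. Tao, Q. Zhang, and Y. Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. In *FOCS*, 2019.

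[Tuynman and Degenne, 2025] A. Tuynman and R. Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.

[Zhong et al., 2017] J. Zhong, Y. Huang, and J. Liu. Asynchronous parallel empirical variance guided algorithms for the thresholding bandit problem. arXiv:1704.04567, 2017.
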